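# The Cost of Turning Local Semantic Guarantees into Local Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

The row cone of a privacy definition, introduced by Lin and Kifer, records every belief update that the definition allows a Bayesian attacker to make. For binary tuples, they showed that an algorithm whose rows lie in the row cone of randomized response is a post-processing of it, and so needs no trusted curator. We ask what happens when tuples take $N$ values. Call an algorithm *row-local* if its rows lie in the row cone of pure local differential privacy.

We show that row-local algorithms can be far from local, and we measure how far. Suppose that a row-local algorithm with likelihood ratio bound $1+\epsilon\le 2$ solves a statistical task from $k$ i.i.d. tuples with failure probability $\beta\le 1/2$. Assume $N\ge k^{24}$ and $e^{-k\epsilon^2/C}\le\beta\le 1/(k\epsilon^2\ln N)$, where $C$ is an absolute constant. In the worst case, an equally private local protocol then needs
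$$\Theta\!\left(\frac{k^2\epsilon^2\ln N}{\ln^2(1/\beta)}\right)$$
users to solve the task with probability $9/10$. Our main result is the lower bound, which holds under unlimited interaction and is exponential in $k$ for large enough $N$. The algorithm that witnesses it is, on every set of at most $\sqrt N$ tuple values, exactly equivalent to a one-round local algorithm.

## 1 Introduction

Local privacy offers two benefits. It restricts what an attacker can infer, and it removes the need for a trusted curator. The first concerns the meaning of an output, while the second concerns how the output is produced.

Lin and Kifer [17] gave a way to isolate the first benefit. They view an algorithm as a matrix whose rows are likelihood vectors, and they collect the rows that a privacy definition allows into its *row cone*. The inequalities that hold on this cone are the definition's semantic guarantees. For randomized response on bits, they proved that every algorithm with these guarantees is a post-processing of randomized response [17, Theorem 5.5]. So for bits, the first benefit implies the second.

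They also proposed using a cone *as* a privacy definition, by trusting every algorithm whose rows lie in it [17, Section 5.4]. This suggests a question about FRAPP [1], the extension of randomized response to $N$-valued tuples.

> If an algorithm has every semantic guarantee of FRAPP, can the users run it without a curator? If not, how many users does it take to replace it?

The row cone of FRAPP turns out to be the row cone of all local protocols, however interactive, once $N$ exceeds the number of tuples. We therefore allow the users to interact freely. Even so, the answer to the first question is no.

We prove the following.

- **A lower bound.** A row-local algorithm on $k$ tuples can solve a task for which every equally private local protocol needs $\Omega(k^2\epsilon^2\ln N/\ln^2(1/\beta))$ users, even to succeed with probability $1/10$. This holds throughout the range stated in the abstract (Theorems 5.6 and 5.7).
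- **Stronger semantics do not help.** An attacker who has narrowed the tuples down to $\sqrt N$ possible values gets exactly the same distribution of posteriors from this algorithm as from a one-round local algorithm (Theorem 5.4).
- **A matching upper bound.** A multiplicative weights argument shows that the same number of users, up to a constant factor, suffices for success probability $9/10$, with one message per user (Theorem 5.1).

For example, with $k$-bit tuples, constant $\epsilon$ and $\beta=k^{-2}$, removing the curator raises the sample size from $k$ to $\Theta(k^3/\log^2k)$ in the worst case.

Section 2 sets up the problem and outlines the argument, and Section 3 covers earlier work. Section 4 identifies the row cone. Section 5 states the bounds, and Section 6 lists what remains open. All proofs are in the appendices.

## 2 A Bird's-Eye View

### 2.1 Basic Concepts

Tuples come from a set $\mathcal T$ of size $N\ge2$, and a dataset is $D=(d_1,\dots,d_k)\in\mathcal T^k$. The privacy parameter is $\gamma=1+\epsilon>1$. A function $c:\mathcal T\to(0,\infty)$ is *$\gamma$-bounded* if $c(a)\le\gamma c(a')$ for all $a,a'$. For a measure $P$ on $\mathcal T$, write $P(c)=\sum_aP(a)c(a)$.

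**An Algorithm** $\mathfrak M$ has a countable range and is identified with its output probabilities. We do not consider running time. The *row* of an output $\omega$ is the function $D\mapsto\Pr[\mathfrak M(D)=\omega]$. To form the row cone of a set of algorithms, close the set under post-processing and random choice, and take all nonnegative multiples of rows. The definition $\gamma$-FRAPP consists of the algorithms that perturb each tuple independently by a common $N\times N$ transition matrix with $\gamma$-bounded rows.

**A Local Protocol** is run by $m$ users, each holding one tuple. The public transcript determines who speaks next and when to stop. A message comes from a countable set and may depend on the transcript, the speaker's tuple and her private coins. Public coins count as messages that ignore the tuple. The protocol halts with probability one, and its output is a function of the transcript. It is *$\gamma$-private* if the transcript is $(\ln\gamma)$-differentially private. This is the fully interactive model [14, 15]. A protocol is *sequential* if each user sends at most one message that depends on her tuple.

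**A Task** is a family of distributions on $\mathcal T$, called *populations*, with a set of acceptable outputs for each. Tuples are drawn i.i.d. from an unknown population in the family, and success is required for every such population. We write $\mathfrak M_P$ for the output distribution of $\mathfrak M$ when $D\sim P^k$.

### 2.2 Overview

#### 2.2.1 Deleting rows

The row cone examines one output at a time. It cannot tell which other outputs an algorithm has. We exploit this by starting with a one-round local algorithm and deleting nearly all of its outputs at random. After a small change of weights, the surviving rows again sum to exactly one. The result is a row-local algorithm whose output always lies in a prescribed sparse list.

#### 2.2.2 One side at a time

Our populations have a left half and a right half, each uniform on $r$ unknown values. The task is to name a member of the list that correlates with both halves. The row-local algorithm does this with about $r\ln(1/\beta)/\epsilon^2$ tuples.

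In a protocol, each message changes an observer's beliefs about only one half. At the moment when a list member first looks promising for one half, it is therefore still unlikely to suit the other. A successful protocol must try many members that suit one half. Because the list is random, doing so exposes a short list containing one of the unknown values. Each value has frequency $1/(2r)$, so this takes about $r^2\ln N/\epsilon^2$ users.

## 3 Related Work

### 3.1 Interaction in the Local Model

Kasiviswanathan et al. [16] separated one-round from sequential protocols. Joseph, Mao, Neel and Roth [14] simulated fully interactive protocols by sequential ones, at a cost that depends on how the privacy budget is spent. Joseph, Mao and Roth [15] separated these two models exponentially. We separate the strongest of these models from the algorithms that merely share its row cone. For bits there is no such gap, by [17]; see also Kairouz, Oh and Viswanath [13].

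Lower bounds for fully interactive protocols, such as those of Duchi and Rogers [8], rely on privacy and on the product form of transcript probabilities. Our row-local algorithm has both properties, so our lower bound must use something more.

### 3.2 Product Form without a Protocol

The closest earlier notion is the *pseudotranscript* of Prabhakaran and Prabhakaran [18], a two-party output whose likelihood factorizes. They show that pseudotranscripts characterize the partition bound of Jain and Klauck [11]. Partitions into rectangles can be simulated by protocols at quadratic cost [2, 12]. In quantum information, Bennett et al. [7] found product measurements that local operations and classical communication cannot implement.

The usual reduction from two-party problems [15] produces populations with two values, one per party. Such a population can be learned outright by $O(\ln N/\epsilon^2)$ users. That reduction therefore cannot give the factor $k^2$ in our bound.

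### 3.3 Techniques

Austrin and Håstad [3] showed that large random sets support distributions with exact limited independence. We prove the simple version that we need. Stopping a protocol when a posterior first crosses a threshold is an idea from [7]. Our task is a relative of finding a common element of two random sets [6]. Lemma 5.5 is a list version of the lower bounds for local heavy hitters [4, 5]. The upper bound follows the use of multiplicative weights by Hardt and Rothblum [10] and Feldman [9].

## 4 The Local Cone

Lin and Kifer work with an outer approximation to the row cone of FRAPP. We need the cone itself.

**Definition 4.1 (Row-local algorithm).** The *local cone* $\mathcal C_\gamma$ is the convex cone generated by the functions $D\mapsto\prod_{i=1}^kc_i(d_i)$ in which each $c_i$ is $\gamma$-bounded. An algorithm is *$\gamma$-row-local* if all its rows lie in $\mathcal C_\gamma$.

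**Lemma 4.2.**

1. *In a $\gamma$-private protocol, every partial transcript $\pi$ that can occur has probability $\prod_ic_{\pi,i}(d_i)$, with $\gamma$-bounded factors. A new message changes only the speaker's factor.*
2. *The row cone of the $\gamma$-private protocols with $k$ users is $\mathcal C_\gamma$. If $N>k$, the row cone of $\gamma$-FRAPP is also $\mathcal C_\gamma$.*

*Proof.* See Appendix A.

When $N=2$, the $\gamma$-bounded functions are generated by $(\gamma,1)$ and $(1,\gamma)$, so $\mathcal C_\gamma$ is the row cone of randomized response.

Both of our bounds use the following consequence of the fact that rows sum to exactly one.

**Lemma 4.3.** *Suppose $\Pr[\mathfrak M(D)=\omega]=\prod_{i=1}^kc_{\omega,i}(d_i)$ with positive factors. For distributions $P_i,Q_i$ on $\mathcal T$, put*
$$u_i(\omega)=\frac{P_i(c_{\omega,i})}{Q_i(c_{\omega,i})}-1 .$$
*Let $\omega$ be the output on independent tuples $d_i\sim Q_i$. Then:*

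1. *$\mathbb E\,u_i=0$ for every $i$.*
2. *If $|u_i(\omega)|\le\eta$ for all $i$ and $\omega$, then $\mathbb E\prod_i(1+u_i)^2\le(1+\eta^2)^k$.*

*Proof.* See Appendix B.

Note that $\prod_i(1+u_i(\omega))$ is the likelihood ratio of $\omega$ between inputs drawn from the $P_i$ and inputs drawn from the $Q_i$.

## 5 The Cost of Removing the Curator

### 5.1 Synthetic Populations

We begin with the upper bound. The users maintain a public synthetic population. Each user in turn places her tuple among synthetic tuples and runs the algorithm, and the result is used to improve the synthetic population.

**Theorem 5.1.** *Let $\mathfrak M$ be a $\gamma$-row-local algorithm on $k$ tuples. For every $m\ge1$, there is a sequential $\gamma$-private protocol with $m$ users whose output distribution $\mu_P$ satisfies, for every population $P$,*
$$\mathrm{KL}(\mu_P\,\|\,\mathfrak M_P)\le\gamma\epsilon k\sqrt{\frac{\ln N}{2m}} .$$
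*In particular, if $\mathfrak M$ solves a task with failure probability at most $\beta\le2^{-20}$, then $\lceil200\gamma^2k^2\epsilon^2\ln N/\ln^2(1/\beta)\rceil$ users solve it with probability at least $9/10$.*

*Proof.* See Appendix C.

### 5.2 The Thinned Algorithm

Let $\rho=(\gamma-1)/(\gamma+1)$. Our starting point is the following one-round algorithm $\mathfrak H$. User $i$ publishes independent signs $h_i(a)$, one for each $a\in\mathcal T$. The sign $h_i(d_i)$ has mean $\rho$, and the others have mean zero. The output is a matrix $h\in\{\pm1\}^{k\times N}$ with one column for each tuple value. Its density with respect to the uniform distribution is
$$F_h(D)=\prod_{i=1}^k\bigl(1+\rho\,h_i(d_i)\bigr).$$
Each factor is $\gamma$-bounded, so $\mathfrak H$ is $\gamma$-private.

Fix $2r$ disjoint blocks of $b=\lfloor N/(2r)\rfloor$ tuple values. Call $r$ of the blocks left and the others right. A *left profile* $X$ is a set consisting of one value from each left block, and a *right profile* $Y$ is defined in the same way. The population $P_{X,Y}$ is uniform on $X\cup Y$. A matrix $h$ *suits* a profile $Z$ if
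$$\sum_{i=1}^k\sum_{a\in Z}h_i(a)\ge\frac{\rho k}{6}.$$

Given a public list of matrices $h^1,\dots,h^K$, the **selection task** is to output, on population $P_{X,Y}$, an index $\omega$ such that $h^\omega$ suits both $X$ and $Y$. We then also say that $\omega$ suits them.

**Definition 5.2 (Admissible parameters).** Let $\delta=\exp(-\rho^2k/(72r))$. Positive integers $k,N,r,\ell$ are *admissible* for $\gamma$ if
$$N\ge\max(N_0,k^{24}),\qquad k\le\ell\le\sqrt N,\qquad\delta\le\frac{10^{-5}}{r\ln N}.$$
Here $N_0$ is an absolute constant such that $3\cdot10^{14}\ln^6N\le N^{1/24}$ for all $N\ge N_0$. For admissible parameters, put
$$L=\lceil2r\ln N\rceil,\qquad\theta=\frac1{50L},\qquad t=\theta^{-2},\qquad K=N^{4k\ell}.$$

The condition on $\delta$ forces $r\le k/72$. Also $L\le3r\ln N$, so $t\le22500\,r^2\ln^2N$. Hence
$$24\,k\,r^3t^3\le3\cdot10^{14}\,k^{10}\ln^6N\le N^{11/24}.\tag{1}$$

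**Lemma 5.3.** *For admissible parameters, there are matrices $h^1,\dots,h^K$ and a probability vector $(w_\omega)$ with positive entries such that:*

1. *For every set $U$ of at most $\ell$ columns, the submatrix $h^\omega|_U$ is exactly uniform when $\omega\sim w$.*
2. *For all $X,Y$, the sum of $w_\omega\,\mathbb E_{D\sim P_{X,Y}^k}F_{h^\omega}(D)$ over the indices $\omega$ that do not suit both is at most $8\delta$.*
3. *Each index suits less than a $\theta$ fraction of the left profiles, and less than a $\theta$ fraction of the right profiles.*
4. *Every set $J$ of at most $t$ indices has an exceptional set $W(J)\subseteq\mathcal T$ of size at most $6k\ell t$, such that each profile disjoint from $W(J)$ is suited by fewer than $L$ members of $J$.*

*Proof.* See Appendix D.

Fix such a list. The *thinned algorithm* $\mathfrak M^*$ is defined by
$$\Pr[\mathfrak M^*(D)=\omega]=w_\omega F_{h^\omega}(D).$$

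**Theorem 5.4.** *For admissible parameters, $\mathfrak M^*$ is a $\gamma$-row-local algorithm that solves the selection task with failure probability at most $8\delta$. Moreover, let $U\subseteq\mathcal T$ have at most $\ell$ elements. On the datasets in $U^k$, each of $\mathfrak M^*$ and $\mathfrak H$ is a post-processing of the other.*

*Proof.* See Appendix E.

To interpret this theorem, take $\ell=\lfloor\sqrt N\rfloor$ and consider two attackers.

**Attacker 1** has an arbitrary prior. Every posterior that she can reach under $\mathfrak M^*$ is one that she can also reach under $\mathfrak H$.

**Attacker 2** has a prior under which at most $\ell$ tuple values can occur. Her posterior has the same distribution under the two algorithms. This covers every attacker with at most $\ell/k$ candidate datasets. In particular, the two algorithms have the same privacy loss distribution for every pair of datasets.

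At the other extreme, $\ell=k$ gives an algorithm whose outputs are only $O(k^2\log N)$ bits long.

### 5.3 The Lower Bound

We allow the protocol its own privacy parameter $\gamma'>1$. In this subsection, $X$ and $Y$ are independent uniformly random profiles, and $m$ users draw their tuples from $P_{X,Y}$. Let $\sigma$ record which users hold left values and which hold right values. The protocol is not given $\sigma$, but our analysis conditions on it.

**Lemma 5.5.** *Run a $\gamma'$-private protocol, and let $W$ be a set of at most $n$ tuple values determined by $\sigma$ and the transcript. Then*
$$\Pr[X\cap W\ne\emptyset]\le r\sqrt{\frac nb\Bigl(1+\frac{(\gamma'-1)^2}{r^2}\Bigr)^m},$$
*and the same bound holds for $Y$.*

*Proof.* See Appendix F.

**Theorem 5.6.** *Let the parameters be admissible. If*
$$\Bigl(1+\frac{(\gamma'-1)^2}{r^2}\Bigr)^m\le N^{1/24},\tag{2}$$
*then every $\gamma'$-private protocol with $m$ users solves the selection task with probability less than $1/10$, on average over $X$ and $Y$. Condition (2) holds whenever $m\le r^2\ln N/(24(\gamma'-1)^2)$.*

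*Proof.* See Appendix G.

### 5.4 Consequences

Consider all tasks that a $\gamma$-row-local algorithm on $k$ tuples solves with failure probability at most $\beta$. Let $\operatorname{cost}(k,N,\gamma,\beta)$ be the least $m$ such that each of them is solved with probability at least $9/10$ by some $\gamma$-private protocol with $m$ users.

**Theorem 5.7.** *There is an absolute constant $C$ with the following property. If $0<\epsilon\le1$, $\beta\le1/2$, $N\ge k^{24}$ and*
$$\ln(k\epsilon^2\ln N)\le\ln(1/\beta)\le k\epsilon^2/C,$$
*then, with absolute implied constants,*
$$\operatorname{cost}(k,N,1+\epsilon,\beta)=\Theta\!\left(\frac{k^2\epsilon^2\ln N}{\ln^2(1/\beta)}\right).$$
*Sequential protocols attain the upper bound. The lower bound holds even for success probability $1/10$.*

One may instead ask a protocol to reproduce the whole output distribution. Say that it *$\alpha$-simulates* $\mathfrak M$ if its output is within total variation distance $\alpha$ of $\mathfrak M_P$ for every $P$.

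**Corollary 5.8.** *Let $0<\epsilon\le1$ and $0<\alpha\le1/2$. Every $(1+\epsilon)$-row-local algorithm on $k$ tuples is $\alpha$-simulated by a $(1+\epsilon)$-private protocol with $\lceil k^2\epsilon^2\ln N/(2\alpha^4)\rceil$ users. If $N\ge k^{24}$ and $1\le\ln(k\epsilon^2\ln N)\le k\epsilon^2/C$, then some such algorithm requires*
$$\Omega\!\left(\frac{k^2\epsilon^2\ln N}{\ln^2(k\epsilon^2\ln N)}\right)$$
*users, even for $\alpha=1/2$.*

When $N$ is unrestricted, the gap is exponential, and a constant increase in the privacy parameter does not close it.

**Corollary 5.9.** *Fix $\gamma>1$. For all large $k$, there are a tuple domain and a $\gamma$-row-local algorithm on $k$ tuples such that every $\gamma'$-private protocol with $m$ users that $\frac12$-simulates it has $m\ln\gamma'\ge e^{\Omega(k)}$. Conversely, on any domain, every $\gamma$-row-local algorithm on $k$ tuples is $\alpha$-simulated by a $\gamma$-private protocol with $k\lceil(\gamma+1)^k\ln(1/\alpha)\rceil$ users.*

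*Proofs.* See Appendix H.

## 6 Conclusions

For bits, the row cone of randomized response determines which algorithms the users can run on their own. For large tuple domains, the row cone of FRAPP does not. An algorithm can have all of its semantic guarantees, agree exactly with a local algorithm on every small subdomain, and still be expensive to replace by a protocol. Theorem 5.7 determines the worst-case expense up to a constant factor, in its stated range.

Several questions remain. For constant $\beta$, and for simulation in total variation, our bounds differ by a factor of $\ln^2(k\epsilon^2\ln N)$. Our lower bound does not cover $3\le N<k^{24}$ or approximate differential privacy. Finally, the thinned algorithm comes from a random construction, and we do not know an efficient algorithm with the same cost.

## A Proof of Lemma 4.2

**Part 1.** Let $c_{\pi,i}(a)$ be the probability that user $i$, holding $a$, sends her messages in $\pi$ when the other users' messages are fixed as in $\pi$. Private coins are independent, so $\Pr[\pi\mid D]=\prod_ic_{\pi,i}(d_i)$. A new message affects only the speaker's factor.

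The event that the transcript begins with $\pi$ obeys the differential privacy constraints. If its probability is positive for one dataset, it is positive for all. Changing one tuple at a time then shows that each factor is $\gamma$-bounded.

**Part 2.** Together with zero, the $\gamma$-bounded functions form a polyhedral cone. Products of its finitely many generators generate $\mathcal C_\gamma$, so $\mathcal C_\gamma$ is closed. Post-processing and random choice produce convergent nonnegative combinations of rows. By Part 1, the row cone of the $\gamma$-private protocols therefore lies in $\mathcal C_\gamma$. These protocols include $\gamma$-FRAPP.

Row cones are convex [17, Theorem 4.7], so it remains to realize each generator $\prod_ic_i(d_i)$ as a multiple of a row. For protocols, let user $i$ send a bit that equals 1 with probability
$$\bar c_i(d_i)=\frac{c_i(d_i)}{(\gamma+1)\min c_i}\in\Bigl[\frac1{\gamma+1},\frac\gamma{\gamma+1}\Bigr].\tag{3}$$
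This is $\gamma$-private, and the all-ones transcript has the required row.

For FRAPP with $N>k$, take the transition matrix whose rows are $\zeta c_1,\dots,\zeta c_k$ and $N-k$ copies of $(1-\zeta\sum_ic_i)/(N-k)$. For small $\zeta>0$, all these rows are $\gamma$-bounded. The output in which tuple $i$ is reported as the $i$-th value, for every $i$, has the required row. ∎

## B Proof of Lemma 4.3

For real numbers $\lambda_i$, the signed measures $\nu_i=Q_i+\lambda_i(P_i-Q_i)$ have total mass one. Hence
$$\mathbb E\prod_i(1+\lambda_iu_i)=\sum_\omega\prod_i\nu_i(c_{\omega,i})=\sum_D\prod_i\nu_i(d_i)\sum_\omega\Pr[\mathfrak M(D)=\omega]=1.\tag{4}$$
The sums converge absolutely because there are finitely many datasets. Taking only one $\lambda_i$ nonzero gives Part 1.

For Part 2, put $\lambda=2/(1+\eta^2)$. Then
$$0\le(1+u_i)^2\le1+2u_i+\eta^2=(1+\eta^2)(1+\lambda u_i).$$
Multiply over $i$ and apply (4). ∎

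## C Proof of Theorem 5.1

**Step 1: Reduce to product rows.** Write each row of $\mathfrak M$ as a finite sum of generators of $\mathcal C_\gamma$, and make each summand a separate output. Then $\mathfrak M$ is a post-processing of the new algorithm. Post-processing does not increase KL divergence, so we may assume that $\Pr[\mathfrak M(D)=\omega]=\prod_ic_{\omega,i}(d_i)$ with $\gamma$-bounded factors.

For a distribution $Q$, define
$$g^Q_{\omega,i}(a)=\frac{c_{\omega,i}(a)}{Q(c_{\omega,i})}-1 .$$
This function has mean zero under $Q$. The function $1+g^Q_{\omega,i}$ is $\gamma$-bounded with minimum in $[1/\gamma,1]$, so its values lie in an interval of length $\epsilon$.

Put $u_i=P(g^Q_{\omega,i})$ and $\Delta(Q)=\sum_i\mathbb E_{\omega\sim\mathfrak M_Q}u_i^2$. Lemma 4.3(1) and the inequality $u-\ln(1+u)\le u^2/(1+u)$ give
$$\mathrm{KL}(\mathfrak M_Q\|\mathfrak M_P)=\sum_i\mathbb E_{\mathfrak M_Q}\bigl[u_i-\ln(1+u_i)\bigr]\le\gamma\Delta(Q).\tag{5}$$

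**Step 2: Define the protocol.** Let $Q_1$ be uniform and let $\zeta=\epsilon^{-1}\sqrt{8\ln N/m}$. For $n=1,\dots,m$:

1. Public coins choose a uniform position $i_n\in\{1,\dots,k\}$.
2. User $n$ puts her tuple in position $i_n$ and privately draws the other $k-1$ tuples from $Q_n$. She runs $\mathfrak M$ and publishes the output $\omega_n$.
3. With $g_n=g^{Q_n}_{\omega_n,i_n}$, everyone sets $Q_{n+1}(a)\propto Q_n(a)e^{\zeta g_n(a)}$.

Finally, public coins choose a uniform $n\le m$ and draw the output from $\mathfrak M_{Q_n}$.

A user holding $a$ publishes $\omega$ with probability $\mathfrak M_{Q_n}(\omega)(1+g^{Q_n}_{\omega,i_n}(a))$. This is $\gamma$-bounded in $a$, so the protocol is sequential and $\gamma$-private.

**Step 3: Bound the divergence.** By Hoeffding's lemma, $Q_n(e^{\zeta g_n})\le e^{\zeta^2\epsilon^2/8}$. So for every $a$,
$$1\ge Q_{m+1}(a)\ge\frac1N\exp\Bigl(\zeta\sum_ng_n(a)-\frac{m\zeta^2\epsilon^2}8\Bigr).$$
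Rearranging and averaging over $a\sim P$ gives $\sum_nP(g_n)\le\epsilon\sqrt{m\ln N/2}$.

The tuple of user $n$ is independent of $Q_n$. Using $\mathbb E\,u_i=0$ again,
$$\mathbb E[P(g_n)\mid Q_n]=\frac1k\sum_i\mathbb E_{\mathfrak M_{Q_n}}[(1+u_i)u_i]=\frac{\Delta(Q_n)}k .$$
Therefore $\frac1m\sum_n\mathbb E\Delta(Q_n)\le\epsilon k\sqrt{\ln N/(2m)}$. The first claim follows from (5) and the convexity of KL divergence.

**Step 4: Bound the failure probability.** For the stated number of users, the divergence is at most $\ln(1/\beta)/20$. Let $f$ be the protocol's failure probability. Data processing, applied to the failure event, gives
$$f\ln(1/\beta)-\ln2\le\mathrm{KL}(\mu_P\|\mathfrak M_P).$$
Since $\beta\le2^{-20}$, we get $f\le1/20+1/20$. ∎

## D Proof of Lemma 5.3

Let $R=N^{k\ell}$, so that $K=R^4$. Choose $h^1,\dots,h^K$ independently and uniformly. By Hoeffding's inequality, a uniform matrix suits a fixed profile with probability at most
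$$\exp\Bigl(-\frac{(\rho k/6)^2}{2kr}\Bigr)=\delta .$$
We bound the probability that each property fails.

**Step 1: Construct the weights.** Consider all products of distinct matrix entries that involve at most $\ell$ columns, including the empty product. There are at most $N^\ell2^{k\ell}\le R$ of them. Let $\phi_\omega$ be the vector of their values at $h^\omega$, and let $e$ be the unit vector at the empty product. Then $\langle e,\phi_\omega\rangle=1$ and $\|\phi_\omega\|_2\le\sqrt R$.

Put $G=\frac1K\sum_\omega\phi_\omega\phi_\omega^{\mathsf T}$. Its diagonal entries are 1, and each other entry is an average of $K$ independent uniform signs. So $\mathbb E\|G-I\|_F^2\le R^2/K$. By Markov's inequality, $\|G-I\|_F\le1/(4\sqrt R)$ except with probability at most $16/R$.

In that case $G$ is invertible and $\|G^{-1}e-e\|_2\le1/(2\sqrt R)$. Define
$$w_\omega=\frac1K\langle G^{-1}e,\phi_\omega\rangle\in\Bigl[\frac1{2K},\frac3{2K}\Bigr].$$
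Then $\sum_\omega w_\omega\phi_\omega=GG^{-1}e=e$. Thus $w$ is a probability vector under which every nonempty product on at most $\ell$ columns has mean zero. Fourier inversion gives Property 1.

**Step 2: Bound the failure weight.** Fix $X,Y$ and run $\mathfrak H$ on $D\sim P_{X,Y}^k$. The probability that fewer than $k/3$ tuples lie in $X$ is at most $e^{-k/18}\le\delta$. Given any other $D$, the sum $\sum_i\sum_{a\in X}h_i(a)$ consists of $kr$ independent signs and has mean at least $\rho k/3$. It then falls below $\rho k/6$ with probability at most $\delta$. The same holds for $Y$.

It follows that the independent random variables
$$\xi_\omega=\mathbf 1[\omega\text{ does not suit both }X\text{ and }Y]\cdot\mathbb E_DF_{h^\omega}(D)\in[0,2^k]$$
have mean at most $4\delta$. We have $\delta\ge e^{-k/72}$. By Chebyshev's inequality, their average exceeds $5\delta$ with probability at most
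$$\frac{4^k}{K\delta^2}\le\frac{5^k}K\le\frac RK .$$
There are at most $N^{2r}\le R$ pairs $X,Y$. So, except with probability $R^{-2}$, all the averages are at most $5\delta$. Together with $w_\omega\le3/(2K)$, this gives Property 2.

**Step 3: No index suits many profiles.** Fix $\omega$. The fraction of left profiles that it suits has mean at most $\delta\le\theta/2$. This fraction depends on $rb$ independent columns, and changing one column changes it by at most $1/b$. By McDiarmid's inequality, it reaches $\theta$ with probability at most $\exp(-\theta^2b/(2r))$.

We have $b\ge N/(4r)$, and (1) implies $40kr^2t\ln N\le\sqrt N$. Hence
$$\frac{\theta^2b}{2r}\ge\frac N{8r^2t}\ge5k\sqrt N\ln N\ge5\ln R .$$
A union bound over both sides and all $K$ indices shows that Property 3 fails with probability at most $2/R$.

**Step 4: Construct the exceptional sets.** Call a profile *$J$-heavy* if at least $L$ members of $J$ suit it. We have $t\delta/L=2500L\delta\le0.075<e^{-2}$. So, for fixed $J$ with $|J|\le t$, a fixed profile is $J$-heavy with probability at most
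$$\binom tL\delta^L\le\Bigl(\frac{et\delta}L\Bigr)^L\le e^{-L}\le N^{-2r}.$$
Pairwise disjoint profiles involve disjoint columns, so these events are independent for such profiles.

There are at most $2b^r\le N^r$ profiles, and at most $(K+1)^t\le N^{5k\ell t}$ sets $J$. Put $s=\lceil6k\ell t/r\rceil$. The probability that some $J$ has $s$ pairwise disjoint heavy profiles is at most
$$N^{5k\ell t}\,(N^r\cdot N^{-2r})^s\le N^{-k\ell t}\le1/R .$$
Outside this event, let $W(J)$ be the union of a maximal family of pairwise disjoint $J$-heavy profiles. It has at most $r(s-1)\le6k\ell t$ elements. By maximality, it meets every $J$-heavy profile. This is Property 4.

The four failure probabilities sum to at most $20/R<1$. ∎

## E Proof of Theorem 5.4

The value $F_h(D)$ depends on at most $k\le\ell$ columns of $h$, and it has mean one when those columns are uniform. By Lemma 5.3(1), $\sum_\omega w_\omega F_{h^\omega}(D)=1$ for every $D$. So $\mathfrak M^*$ is an algorithm. Its rows are positive multiples of rows of $\mathfrak H$, so it is $\gamma$-row-local. Lemma 5.3(2) bounds its failure probability.

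Now let $|U|\le\ell$ and $D\in U^k$. Given $h=\mathfrak H(D)$, draw $\omega\sim w$ conditioned on $h^\omega|_U=h|_U$. By Lemma 5.3(1), the conditioning event has $w$-probability $2^{-k|U|}$. So the probability of obtaining $\omega$ is
$$2^{-k|U|}F_{h^\omega}(D)\cdot\frac{w_\omega}{2^{-k|U|}}=\Pr[\mathfrak M^*(D)=\omega].$$

Conversely, given $\omega=\mathfrak M^*(D)$, keep the columns of $h^\omega$ in $U$ and redraw the others uniformly. The probability of obtaining $h$ is
$$2^{-k|U|}F_h(D)\cdot2^{-k(N-|U|)}=\Pr[\mathfrak H(D)=h].\qquad∎$$

## F Proof of Lemma 5.5

Fix a left block $B$, and let $x$ be the value of $X$ in $B$. Condition on $\sigma$ and on the other $2r-1$ values. Since $\sigma$ is independent of $(X,Y)$, the value $x$ remains uniform in $B$.

Given $x=a$, the users' tuples are independent. Let $P_i^a$ be the distribution of the tuple of user $i$, which is uniform on $X$ or on $Y$ according to $\sigma$. Let $\Pi_a$ be the resulting distribution of the transcript. Fix a reference value $a_0\in B$.

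For every $\gamma'$-bounded function $c$,
$$|P_i^a(c)-P_i^{a_0}(c)|\le\frac{|c(a)-c(a_0)|}r\le\eta\,P_i^{a_0}(c),\qquad\text{where }\eta=\frac{\gamma'-1}r .$$
By Lemmas 4.2(1) and 4.3(2), the likelihood ratio $\Pi_a/\Pi_{a_0}$ has second moment at most $(1+\eta^2)^m$ under $\Pi_{a_0}$. The Cauchy–Schwarz inequality gives
$$\Pi_a(a\in W)\le\sqrt{(1+\eta^2)^m\,\Pi_{a_0}(a\in W)} .$$
Now $\sum_{a\in B}\Pi_{a_0}(a\in W)\le n$. Averaging over $a$ and using the concavity of the square root yields
$$\Pr[x\in W]\le\sqrt{(1+\eta^2)^m\,n/b}.$$
A union bound over the $r$ left blocks finishes the proof. The argument for $Y$ is the same. ∎

## G Proof of Theorem 5.6

Let $H_n$ consist of $\sigma$ and the first $n$ messages. After the protocol halts, $H_n$ stays constant.

**Step 1: Beliefs change on one side at a time.** Write $P_X$ and $P_Y$ for the uniform distributions on $X$ and $Y$. By Lemma 4.2(1), a partial transcript $\pi$ satisfies
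$$\Pr[\pi\mid X,Y,\sigma]=\prod_{i\text{ left}}P_X(c_{\pi,i})\cdot\prod_{i\text{ right}}P_Y(c_{\pi,i}).$$
So $X$ and $Y$ are independent given $H_n$. A message from a left user leaves the posterior of $Y$ unchanged, and a message from a right user leaves the posterior of $X$ unchanged. Define
$$p_n(\omega)=\Pr[\omega\text{ suits }X\mid H_n],\qquad q_n(\omega)=\Pr[\omega\text{ suits }Y\mid H_n].$$
By Lemma 5.3(3), both are less than $\theta$ when $n=0$.

**Step 2: Flag the promising indices.** Let $\tau(\omega)$ be the first $n$, if there is one, at which $p_n(\omega)$ or $q_n(\omega)$ is at least $\theta$. By Step 1, exactly one of them is at least $\theta$ at that time. Call $\omega$ *left-flagged* if it is $p_n(\omega)$, and *right-flagged* otherwise.

Order the left-flagged indices by flagging time, breaking ties by index. Let $J$ consist of the first $t$ of them, or all of them if there are fewer. The event that $\omega\in J$ and $\tau(\omega)=n$ is determined by $H_n$.

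Let $A$ be the number of members of $J$ that suit $X$, and let $A'$ be the number that suit both $X$ and $Y$. Conditioning on $H_n$ and summing over $n$ and $\omega$ gives
$$\mathbb EA=\mathbb E\sum_{\omega\in J}p_{\tau(\omega)}(\omega)\ge\theta t\,\Pr[|J|=t]\tag{6}$$
and, by conditional independence,
$$\mathbb EA'=\mathbb E\sum_{\omega\in J}p_{\tau(\omega)}(\omega)\,q_{\tau(\omega)}(\omega)\le\theta\,\mathbb EA.\tag{7}$$

**Step 3: Few members of $J$ suit $X$.** The set $W(J)$ of Lemma 5.3(4) is determined by $\sigma$ and the transcript. Apply Lemma 5.5, using (2), $b\ge N/(4r)$ and $\ell\le\sqrt N$, and then use (1):
$$\Pr[X\cap W(J)\ne\emptyset]^2\le r^2\cdot\frac{6k\ell t}b\cdot N^{1/24}\le\frac{24kr^3t}{N^{11/24}}\le\frac1{t^2}.$$
If $X$ avoids $W(J)$, then $A\le L-1$. In every case $A\le t$. Therefore $\mathbb EA\le L$.

**Step 4: Bound the success probability.** If some left-flagged index suits both profiles, then either $|J|=t$ or $A'\ge1$. By (6) and (7), this has probability at most
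$$\frac L{\theta t}+\theta L=\frac1{50}+\frac1{50}.$$
The same bound holds for the right-flagged indices.

The final history determines the output and whether it was ever flagged. If it was not, its conditional probability of suiting both profiles is less than $\theta^2$. The total success probability is thus at most $4/50+\theta^2<1/10$.

The last sentence of the theorem follows from $1+z\le e^z$. ∎

## H Proofs of Theorem 5.7 and Corollaries 5.8 and 5.9

**Theorem 5.7.** The hypotheses give $k\ge k\epsilon^2\ge C\ln2$. Choose $C\ge12000$ large enough that this forces $N\ge N_0$ and $\beta\le1/(k\epsilon^2\ln N)\le2^{-20}$. The upper bound is then Theorem 5.1. Its ceiling costs only a constant factor, because $k\epsilon/\ln(1/\beta)\ge C$.

For the lower bound, put
$$\lambda=\ln(10^5/\beta),\qquad r=\Bigl\lfloor\frac{\rho^2k}{72\lambda}\Bigr\rfloor,$$
and take any integer $\ell$ with $k\le\ell\le\sqrt N$. Since $\lambda\le18\ln(1/\beta)$ and $\rho\ge\epsilon/3$, the quantity inside the floor is at least $k\epsilon^2/(12000\ln(1/\beta))\ge1$. Hence
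$$\frac{k\epsilon^2}{24000\ln(1/\beta)}\le r\le k\epsilon^2,\qquad\delta\le e^{-\lambda}=10^{-5}\beta\le\frac{10^{-5}}{r\ln N}.$$
So the parameters are admissible. By Theorem 5.4, the thinned algorithm fails with probability at most $8\delta\le\beta$. By Theorem 5.6 with $\gamma'=\gamma$, success probability $1/10$ requires
$$m>\frac{r^2\ln N}{24\epsilon^2}=\Omega\Bigl(\frac{k^2\epsilon^2\ln N}{\ln^2(1/\beta)}\Bigr).\qquad∎$$

**Corollary 5.8.** Since $\gamma\le2$, the stated number of users makes the divergence in Theorem 5.1 at most $2\alpha^2$. Pinsker's inequality gives the upper bound.

For the lower bound, apply Theorem 5.7 with $\beta=1/(k\epsilon^2\ln N)$. A $\frac12$-simulation of the thinned algorithm solves the selection task with probability at least $1/2-\beta>1/10$. ∎

**Corollary 5.9.** Take $r=1$, $\ell=k$ and $N=\lfloor\exp(10^{-5}e^{\rho^2k/72})\rfloor$. These parameters are admissible for large $k$. A $\frac12$-simulation of $\mathfrak M^*$ succeeds with probability more than $1/10$, so it violates (2). Since $1+(\gamma'-1)^2\le\gamma'^2$, we get
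$$m\ln\gamma'>\frac{\ln N}{48}=e^{\Omega(k)}.$$

For the converse, reduce to product rows as in Appendix C. With the scaling in (3), write
$$\Pr[\mathfrak M(D)=\omega]=v_\omega\prod_i\bar c_{\omega,i}(d_i).$$
The rows sum to one, so $V=\sum_\omega v_\omega\le(\gamma+1)^k$.

In one trial, public coins draw $\omega$ with probability $v_\omega/V$. Then $k$ fresh users send one bit each, and the $i$-th bit equals 1 with probability $\bar c_{\omega,i}(d_i)$. This is $\gamma$-private. Accept $\omega$ if all the bits equal 1.

A trial accepts with probability $1/V$, and an accepted output has distribution exactly $\mathfrak M_P$. Run $\lceil V\ln(1/\alpha)\rceil$ trials and return the first accepted output, or an arbitrary output if there is none. All trials reject with probability at most $\alpha$. ∎
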